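# Between Linear Fusion and the Likelihood-Ratio Test: The Worst-Case Operation Count of Gaussian Detection

Claude

*Autonomous unpublished manuscript*

***Abstract*—A fusion center that tests two Gaussian hypotheses on $N$ sensor statistics can run a linear rule in $O(N)$ operations or the likelihood-ratio test (LRT) in $O(N^2)$. We study, as $N\to\infty$, what the best detector can guarantee on a budget in between, when off-line design is free. For arbitrary covariances, quadratic time is unavoidable. There are badly conditioned problems on which the error of the LRT tends to zero, while that of every algebraic computation tree of depth $o(N^2)$ tends to $1/2$. At budgets of order $N^2$, a bank of linear combiners is worst-case optimal within a factor of eight in cost. For white noise, we find the exact trade-off for straight-line programs that have either a finite instruction set or real constants and degree $N^{o(1)}$. With $RN^2/(4\log_2N)$ operations, the largest excess error over the LRT, among all Gaussian alternatives, converges to $\max_x[Q(x\sqrt{1-4^{-R}})-Q(x)]$. For weakly correlated alternatives and finite instruction sets, we also find the worst-case error probabilities, or their exponents, at all budgets from $N^{1+c}$ to $N^2$.**

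***Index Terms*—Computational complexity, distributed detection, hypothesis testing, linear fusion, rate–distortion theory.**

## I. Introduction

The fusion center of a sensor network is designed once and then makes a long series of decisions, so the work spent on each decision matters. For Gaussian statistics with unequal covariances, the optimal rule evaluates a dense quadratic form. Quan, Ma, Cui, and Sayed [1] advocate linear fusion in its place, in part because it costs $O(N)$ rather than $O(N^2)$. They find the best weights by semidefinite programming, for a problem that goes back to Anderson and Bahadur [2]. They also observe that the loss can be large when the covariances differ. This leaves open whether some other cheap detector avoids the loss, and how much performance each additional operation can buy.

Work on reduced-complexity Gaussian detection optimizes within a chosen architecture, usually a bank of linear combiners [3], [4]. It gives no limit on other detectors. Algebraic complexity theory has quadratic lower bounds for the *exact* evaluation of generic forms [5], [6], but a detector need not evaluate any particular function. Shannon's counting argument [7] and the constructions of Lupanov, Nechiporuk, and Pippenger (see [8]) give the exact cost of matrices with bounded integer entries. Linear computation coding [9] trades additions for mean-square accuracy. To our knowledge, no earlier result bounds the error probability of all Gaussian detectors of a given cost.

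We prove three such results, all asymptotic in $N$.

1. For arbitrary Gaussian pairs, approaching the LRT takes $\Theta(N^2)$ time in the worst case, even with real constants, branching, and unlimited memory. Banks of linear combiners are optimal within a factor of eight (Theorem 1).
2. For white noise and weak correlation, a straight-line program of length $s\ge N^{1+c}$ over a finite instruction set can retain the fraction $1-\exp(-4s\ln s/N^2)$ of the squared separation due to the covariance. For almost all correlation patterns it can retain no more (Theorem 3).
3. For white noise and unrestricted Gaussian alternatives, we obtain the exact worst-case loss of straight-line programs, with a finite instruction set or with real constants and low degree. The critical cost is $N^2/\log N$ (Theorem 4).

*Notation:* $\|\cdot\|$ is the Euclidean or Frobenius norm, $\langle\cdot,\cdot\rangle$ its inner product, and $\|\cdot\|_{\rm op}$ the spectral norm. The standard normal density is $\varphi$ and its upper tail is $Q$. The relation $\mathbf A\preceq\mathbf B$ means that $\mathbf B-\mathbf A$ is positive semidefinite.

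## II. System Model

After the mean under $\mathcal H_0$ has been removed, the fusion center holds

$$
\mathbf u\sim\begin{cases}\mathcal N(\mathbf 0,\boldsymbol\Sigma_0),&\mathcal H_0\\ \mathcal N(\boldsymbol\mu,\boldsymbol\Sigma_1),&\mathcal H_1\end{cases}\tag{1}
$$

in $\mathbb R^N$, with known parameters and positive definite covariances. The noise is *white* if $\boldsymbol\Sigma_0=\mathbf I$. Let $P_f$ and $P_m$ be the probabilities of false alarm and miss. Put $P_e=(P_f+P_m)/2$, and let $P_e^*$ be its minimum, which the LRT attains.

### A. Cost of a Detector

A detector may depend on the parameters in any way. Only the processing of $\mathbf u$ is charged, and arithmetic is exact. We use three models.

*Trees.* Each node of an algebraic computation tree [6] does one of two things. It applies $+,-,\times$, or $\div$ to inputs, earlier results, and at most one real constant, or it branches on the sign of an input or earlier result. We set $x/0=0$. The leaves carry decisions, and the cost is the depth.

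A tree can quantize a well-conditioned input and look the answer up in an exponentially large table. The next two models therefore charge for the whole program. In both, the cost is the number of instructions, and the program decides $\mathcal H_1$ when its last result is positive.

*Finite programs.* These are straight-line programs over a fixed finite set $\Omega$ of Borel operations with at most two arguments. The set contains $+,-,\times$, and the constant $1/2$. It may also contain comparisons, rounding, or any other nonlinearity.

*Polynomial programs.* These are straight-line programs with $+,-,\times$, and arbitrary real constants, of formal degree at most $D$, where $2\le D=N^{o(1)}$. Inputs have formal degree one and constants zero. A sum takes the larger degree, and a product adds the degrees.

### B. Excess Error

For a class of problems (1) and one of these models, define

$$
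\mathcal E_N(s)=\sup_{\text{problems}}\ \inf_{\text{cost}\le s}\ (P_e-P_e^*).
$$

Our bounds on $\mathcal E_N$ are expressed through

$$
\Delta(q)=\max_{x\ge0}\,\bigl[Q(\sqrt q\,x)-Q(x)\bigr],\qquad 0<q<1,\tag{2}
$$

with $\Delta=1/2$ for $q\le0$ and $\Delta=0$ for $q\ge1$. This is the largest increase in $P_e$ caused by multiplying the signal-to-noise ratio of a Gaussian shift by $q$.

Two standard facts will be used. First, let $\mathbf x\sim\mathcal N(\mathbf 0,\mathbf I)$ and $U=\mathbf l^T\mathbf x+(\mathbf x^T\mathbf A\mathbf x-\operatorname{tr}\mathbf A)/2$, where $\mathbf A$ is symmetric and $\|\mathbf A\|_{\rm op}\to0$. Diagonalizing $\mathbf A$ gives, for fixed $t$,

$$
\ln \mathrm E\,e^{tU}=(1+o(1))\,t^2V/2,\qquad V=\|\mathbf l\|^2+\|\mathbf A\|^2/2.\tag{3}
$$

Thus $U$ is asymptotically normal when $V$ converges.

Second, take two Gaussian laws whose covariances tend to $\mathbf I$ in spectral norm. Define their *separation* $w$ by

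$$
w^2=\|\text{difference of means}\|^2+\tfrac12\|\text{difference of covariances}\|^2.\tag{4}
$$

Under either law, the log-likelihood ratio is a constant plus a statistic of the above type. Its mean is $\pm(1+o(1))w^2/2$ and its variance is $(1+o(1))w^2$.

## III. Arbitrary Covariances

We first convert the approximation of quadratic forms into a guarantee that holds for every alternative.

*Lemma 1:* Consider a sequence of problems (1), put $\mathbf x=\boldsymbol\Sigma_0^{-1/2}\mathbf u$, and fix $q\in(0,1]$. Suppose that every symmetric $\mathbf C$ of unit norm has a symmetric approximation $\hat{\mathbf C}$ with

$$\|\mathbf C-\hat{\mathbf C}\|^2\le1-q+o(1)$$

such that a polynomial program of degree two and length $s$ computes $\mathbf x^T\hat{\mathbf C}\mathbf x$ from $\mathbf u$. Then a program of degree two and length $s+O(N^{5/4})$ has

$$P_e\le P_e^*+\Delta(q)+o(1).$$

If $\mathbf I\preceq\boldsymbol\Sigma_0\preceq\kappa\mathbf I$ for a fixed $\kappa$, the same implication holds for programs over $\{+,-,\times,1/2\}$, with overhead $O(N^{5/4}\log N)$.

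*Proof:* See Appendix A. ■

*Theorem 1:* For trees, the class of all problems (1), and $s=\lfloor\lambda N^2\rfloor$ with $\lambda>0$ fixed,

$$
\Delta(4\lambda)\le\liminf_{N\to\infty}\mathcal E_N(s)\le\limsup_{N\to\infty}\mathcal E_N(s)\le\Delta(\lambda/2).\tag{5}
$$

If instead $s=o(N^2)$, there are problems on which $P_e^*\to0$ and every tree of depth $s$ has $P_e\ge1/2-o(1)$.

*Proof:* Keeping the $k$ eigenvalues of $\mathbf C$ of largest modulus leaves squared error at most $1-k/N$. The resulting form is a weighted sum of the squares of $k$ linear combiners and costs at most $k(2N+2)$ operations. Lemma 1, with $k=\lfloor(\min\{\lambda/2,1\}-N^{-1/2})N\rfloor$, gives the upper bound. The lower bounds are proved in Appendix B. ■

In the hard problems, half of the sensors observe strong interference, which must be cancelled from the other half. We show that a tree of depth $s$ can effectively cancel it in only $2s/N$ directions, however it encodes its constants. The argument gives no bound on the condition number required.

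## IV. White and Well-Conditioned Noise

### A. Approximating a Quadratic Form

The combiner bank can be improved by a logarithmic factor. The idea is to precompute about $s$ short linear forms and then add up selected products of two of them. A product costs only one addition if its multiplication is shared with other products. Choosing $s$ of about $s^2$ pairs conveys about $s\ln s$ nats, which is all that a program of length $s$ can convey.

Sharing work on both sides of a matrix is an idea of Nechiporuk and Pippenger [8]. Greedy refinement with random dictionaries follows sparse regression coding [10]. The next lemma, proved by the mutual covering method of [11], shows that the $k^2$ dependent pairs are essentially as useful as $k^2$ independent Gaussian matrices.

*Lemma 2:* Let $\mathbf B$ be a $b\times b$ matrix of unit norm. Let $\mathbf f_1,\dots,\mathbf f_k,\mathbf g_1,\dots,\mathbf g_k$ be independent $\mathcal N(\mathbf 0,\mathbf I_b)$ vectors. For $\tau\ge1$ and $0<\eta<1$,

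$$
\Pr\Bigl\{\max_{i,j}\mathbf f_i^T\mathbf B\mathbf g_j\ge(1-\eta)\tau\Bigr\}\ge\frac{\eta^4}{256}\,e^{-5\tau/\eta}\min\{1,k^2e^{-\tau^2/2}\}.\tag{6}
$$

*Proof:* See Appendix C. ■

Fix a small $\eta>0$ and set

$$
b=\lceil\ln^3N\rceil,\quad m=\lceil sN^{-\eta}\rceil,\quad k=\lceil sN^{-1-2\eta}\rceil,\quad \tau^2=2\ln(sN^{-4\eta}).
$$

Pad $\mathbf u$ with fewer than $b$ zeros and split it into groups $\mathbf u_I$ of length $b$.

---

**Algorithm 1: Pair Selection Procedure**

**Input:** A symmetric matrix $\mathbf A$ of unit norm and a budget $s$.

**Step 1:** Evaluate the diagonal blocks term by term. Initialize the residual blocks as $\mathbf B_{IJ}=\mathbf A_{IJ}$ for $I<J$, and let $n$ be their total number of entries.

**Step 2:** Put $W=\sum_{I<J}\|\mathbf B_{IJ}\|^2$. If some residual entry has square at least $bW/n$, add its monomial to the program, set the entry to zero, and repeat this step.

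**Step 3:** Put $h=(1-\eta)^{3/2}\tau b\sqrt{W/n}$. Draw the vectors of Lemma 2 until all have squared norm at most $(1+\eta)b$ and at least $m$ blocks admit a pair with $\mathbf f_i^T\mathbf B_{IJ}\mathbf g_j\ge h$.

**Step 4:** Put $\gamma=h/((1+\eta)b)^2$. For each of $m$ such blocks, subtract $\gamma\mathbf f_i\mathbf g_j^T$ from the block and add $2\gamma(\mathbf f_i^T\mathbf u_I)(\mathbf g_j^T\mathbf u_J)$ to the program. Return to Step 2.

**Termination:** Stop when $W=0$ or the next step would exceed the budget.

---

Define

$$
q(s)=1-\exp\bigl(-4s\ln s/N^2\bigr).\tag{7}
$$

*Theorem 2:* Fix $c\in(0,1)$ and let $N^{1+c}\le s\le N^2$. Every symmetric $\mathbf A$ of unit norm has a symmetric approximation $\hat{\mathbf A}$ with

$$
\|\mathbf A-\hat{\mathbf A}\|^2\le1-(1-o(1))\,q(s)\tag{8}
$$

such that a program over $\{+,-,\times,1/2\}$ of degree two and length at most $s$ computes $\mathbf u^T\hat{\mathbf A}\mathbf u$. The $o(1)$ term is uniform in $\mathbf A$ and $s$.

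*Proof:* See Appendix C. ■

### B. The Exact Trade-Off

Let $\boldsymbol\Sigma_0=\mathbf I$ and $\boldsymbol\Sigma_1=\mathbf I+\mathbf C$, and write $a=\|\boldsymbol\mu\|$ and $d=\|\mathbf C\|/\sqrt2$. We call the correlation *weak* if $\|\mathbf C\|_{\rm op}\to0$. The linear statistic $\boldsymbol\mu^T\mathbf u$ then has separation $a$, while the LRT has separation $\sqrt{a^2+d^2}$.

*Theorem 3:* Fix $c\in(0,1)$ and $\alpha,\beta>0$. Let $a,d,s$ depend on $N$, with $a^2,d^2\le N^{1-c}$ and $N^{1+c}\le s\le N^2$. Assume that

$$
v=\sqrt{a^2+q(s)\,d^2}\tag{9}
$$

is bounded away from zero, and consider the requirement

$$
P_f\le Q(\alpha v),\qquad P_m\le Q(\beta v).\tag{10}
$$

i) Let $\alpha+\beta<1$. For every sequence of weakly correlated problems with these values of $a$ and $d$, and all large $N$, some program over $\{+,-,\times,1/2\}$ of degree two and length at most $s$ meets (10).

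ii) Let $\alpha+\beta>1$. Fix $\boldsymbol\mu$ of norm $a$, and draw $\mathbf C$ uniformly from the traceless symmetric matrices of norm $\sqrt2d$. With probability tending to one, $\|\mathbf C\|_{\rm op}\le5d/\sqrt N$ and no finite program of length at most $s$ meets (10).

iii) If $a$ and $d$ are bounded, part ii) holds for both finite and polynomial programs, and for all real $\alpha,\beta$ with $\alpha+\beta>1$.

*Proof:* See Appendix D. ■

For bounded $v$, the theorem determines the limiting error probabilities. For $v\to\infty$, it determines their exponents. We can now remove all restrictions on the alternative.

*Theorem 4:* Fix $\kappa\ge1$ and $R>0$, and let $s=\lfloor RN^2/(4\log_2N)\rfloor$. Consider finite or polynomial programs, and the class of all problems with $\mathbf I\preceq\boldsymbol\Sigma_0\preceq\kappa\mathbf I$. Then

$$
\Delta(1-4^{-R})\le\liminf_{N\to\infty}\mathcal E_N(s)\le\limsup_{N\to\infty}\mathcal E_N(s)\le\Delta(1-\kappa^24^{-R}).\tag{11}
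$$

In particular, for white noise, $\mathcal E_N(s)\to\Delta(1-4^{-R})$.

*Proof:* Here $q(s)\to q:=1-4^{-R}$. Given $\mathbf C$ of unit norm, apply Theorem 2, after scaling and with budget $(1-o(1))s$, to $\mathbf A=\boldsymbol\Sigma_0^{-1/2}\mathbf C\boldsymbol\Sigma_0^{-1/2}$. This matrix has norm at most one. Hence $\hat{\mathbf C}=\boldsymbol\Sigma_0^{1/2}\hat{\mathbf A}\boldsymbol\Sigma_0^{1/2}$ has squared error at most $\kappa^24^{-R}+o(1)$. Lemma 1 gives the upper bound, which is trivial if $\kappa^24^{-R}\ge1$.

For the lower bound, take white noise, $a=0$, and a fixed $d>0$. Put $v=\sqrt q\,d$ and fix $\delta>0$. The error pairs with $P_e\le Q(v/2)-\delta$ form a compact set lying strictly below the curve $x\mapsto(Q(x),Q(v-x))$. This set is covered by finitely many sets $\{P_f<Q(\alpha v),\,P_m<Q(\beta v)\}$ with $\alpha+\beta>1$. Theorem 3 iii) gives weakly correlated problems on which no program reaches any of them. On these problems $P_e^*\to Q(d/2)$. Let $\delta\to0$ and maximize over $d$. ■

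## V. Numerical Results

The maximum in (2) occurs at $x^2=\ln(1/q)/(1-q)$. Evaluating the white-noise limit of Theorem 4 gives the following values.

| $R$ | 0.1 | 0.5 | 1 | 2 | 3 |
|---|---|---|---|---|---|
| Worst-case excess error | 0.228 | 0.083 | 0.035 | 0.0078 | 0.0019 |

For large $R$, each further $N^2/(4\log_2N)$ operations divide the loss by about four. These are limiting values, and we make no claim about their accuracy for small networks.

Theorem 3 also prices a Neyman–Pearson specification under weak correlation. Fix $a$, $d$, and targets $P_f,P_m<1/2$, and put $z=Q^{-1}(P_f)+Q^{-1}(P_m)$. If $z<a$, linear fusion suffices. If $z^2>a^2+d^2$, no detector does. Strictly between these limits, the worst-case program length is

$$
s=(1+o(1))\,\frac{N^2}{8\ln N}\,\ln\frac{d^2}{a^2+d^2-z^2}.
$$

For fixed $a,d>0$ and almost all traceless $\mathbf C$, linear fusion is therefore asymptotically optimal among all finite or polynomial programs of length $o(N^2/\log N)$.

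## VI. Conclusion

The quadratic cost of the LRT is inherent in the general Gaussian model, where banks of linear combiners are worst-case optimal up to a constant factor. Under white noise, the necessary program length falls to order $N^2/\log N$ and obeys an exact law. These are worst-case and typical-case statements, and structured covariances can be much cheaper. The factor of eight in (5) and the exact dependence on $\kappa$ in (11) remain open.

## Appendix A: Proof of Lemma 1

In the coordinates $\mathbf x$, write the hypotheses as $\mathcal N(\mathbf 0,\mathbf I)$ and $\mathcal N(\boldsymbol\mu,\mathbf I+\mathbf C)$. By passing to subsequences, we may assume that each scalar quantity below has a finite or infinite limit.

*Degenerate cases.* Suppose that $\|\boldsymbol\mu\|$ or the largest eigenvalue of $\mathbf I+\mathbf C$ diverges, and let $\mathbf e$ be the corresponding unit direction. Then $|\mathbf e^T\mathbf x|\to\infty$ in probability under $\mathcal H_1$. If both are bounded and the smallest eigenvalue tends to zero, its eigenvector satisfies $\mathbf e^T(\mathbf x-\boldsymbol\mu)\to0$ under $\mathcal H_1$. In each case, comparing the square of this statistic with a slowly varying threshold gives $P_e\to0$.

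Suppose that none of these occurs but $\|\mathbf C\|\to\infty$. Let $\hat{\mathbf C}$ approximate $\mathbf C/\|\mathbf C\|$. Then $\|\hat{\mathbf C}\|\le2$ and $\langle\hat{\mathbf C},\mathbf C\rangle\ge(q/2-o(1))\|\mathbf C\|$. The statistic $\mathbf x^T\hat{\mathbf C}\mathbf x$ has bounded variances and a diverging difference of means, so again $P_e\to0$.

*Main case.* Now $\|\boldsymbol\mu\|$, $\|\mathbf C\|$, and $\|(\mathbf I+\mathbf C)^{-1}\|_{\rm op}$ are bounded. Only $O(N^{1/4})$ eigenvalues of $\mathbf C$ exceed $N^{-1/8}$ in modulus. Let $\Lambda$ be the log-likelihood ratio of the corresponding *leading* coordinates. Let $\boldsymbol\Pi$ project onto the remaining coordinates, which are independent of the leading ones under both hypotheses. Put $\mathbf C'=\boldsymbol\Pi\mathbf C\boldsymbol\Pi$ and

$$a=\lim\|\boldsymbol\Pi\boldsymbol\mu\|,\qquad d^2=\lim\|\mathbf C'\|^2/2,\qquad w_0^2=a^2+d^2.$$

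If $w_0=0$, the full log-likelihood ratio is $\Lambda+o(1)$ in probability, and $\Lambda$ is asymptotically optimal. Assume $w_0>0$.

By scaling, obtain $\hat{\mathbf C}$ with $\|\mathbf C'-\hat{\mathbf C}\|^2\le(1-q+o(1))\|\mathbf C'\|^2$. Replace it by $\boldsymbol\Pi\hat{\mathbf C}\boldsymbol\Pi$, and then clip its eigenvalues to $[-N^{-1/8},N^{-1/8}]$. Both changes are projections onto convex sets containing $\mathbf C'$, so the error does not increase. Both have rank $O(N^{1/4})$. Together with $\Lambda$, they cost $O(N^{5/4})$ operations.

By (3), the statistic

$$U=(\boldsymbol\Pi\boldsymbol\mu)^T\mathbf x+(\mathbf x^T\hat{\mathbf C}\mathbf x-\operatorname{tr}\hat{\mathbf C})/2$$

has limiting laws $\mathcal N(0,V)$ and $\mathcal N(M,V)$, where

$$V=a^2+\lim\|\hat{\mathbf C}\|^2/2,\qquad M=a^2+\lim\langle\hat{\mathbf C},\mathbf C'\rangle/2.$$

The error bound gives $2M-V\ge a^2+qd^2\ge qw_0^2$. The Cauchy–Schwarz inequality gives $M^2\le Vw_0^2$. Hence $V>0$. Since $M^2/V\ge2M-V$, the number $w=M/\sqrt V$ lies in $[\sqrt q\,w_0,w_0]$.

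Use the statistic $\Lambda+(M/V)(U-M/2)$. Let $r(\pi,w)$ be the Bayes error for $\mathcal N(0,1)$ against $\mathcal N(w,1)$ when the latter has prior probability $\pi$. Condition on the leading coordinates, and let $\pi$ be the resulting posterior. Our error tends to $r(\pi,w)$ and that of the LRT to $r(\pi,w_0)$. The convergence is uniform in $\pi$ because the limiting distribution functions are continuous.

At the optimal threshold $x$ we have $\pi\varphi(w-x)=(1-\pi)\varphi(x)$. Therefore

$$
-\frac{\partial r}{\partial w}=\sqrt{\pi(1-\pi)\varphi(x)\varphi(w-x)}\le\tfrac12\varphi(w/2).
$$

Integration gives $r(\pi,w)-r(\pi,w_0)\le Q(w/2)-Q(w_0/2)\le\Delta(q)$.

*Rounding.* If $\mathbf I\preceq\boldsymbol\Sigma_0\preceq\kappa\mathbf I$, all added constants can be taken polynomially bounded. Round each to $O(\log N)$ binary places and build it from $1/2$ in $O(\log N)$ operations. The tests based on $\mathbf e$ need that vector only to within $o(1)$. The other statistics change by $o(1)$ in probability. This is harmless, since each has a diverging difference of means, or is the log-likelihood ratio up to $o(1)$, or has an independent summand with a nondegenerate normal limit. ■

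## Appendix B: Lower Bounds in Theorem 1

Let $p=\lceil N/2\rceil$ and $m=\lfloor N/2\rfloor$. For $\mathbf G\in\mathbb R^{m\times p}$ and $0<\sigma<1$, let

$$
\mathbf u=(\mathbf y,\ \mathbf G\mathbf y+\sigma\mathbf z),\qquad \mathbf y\sim\mathcal N(\mathbf 0,\mathbf I_p).
$$

The independent vector $\mathbf z$ is $\mathcal N(\mathbf 0,\mathbf I_m)$ under $\mathcal H_0$ and $\mathcal N(\mathbf 0,(1+d\sqrt{2/m})\mathbf I_m)$ under $\mathcal H_1$. Let $e_j$ be the least error attainable from $j$ coordinates of $\mathbf z$, so that $P_e^*=e_m$. Put $r=\lfloor s/p\rfloor$. We may assume $r\le m$, since the lower bound in (5) is trivial for $\lambda\ge1/4$.

*Claim:* For fixed $N,s,d$ and every $\delta>0$, there are $\mathbf G$ and $\sigma$ for which every tree of depth at most $s$ has $P_e\ge e_r-\delta$.

The claim suffices. For $s=\lfloor\lambda N^2\rfloor$ and fixed $d$, we have $e_m\to Q(d/2)$ and $e_r\to Q(\sqrt{4\lambda}\,d/2)$ by (4), and we maximize over $d$. For $s=o(N^2)$, let $d\to\infty$ so slowly that $d^2r/m\to0$. Then $e_m\to0$ and $e_r\to1/2$.

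We use four facts about semialgebraic sets [12].

- A semialgebraic family has finite Vapnik–Chervonenkis (VC) dimension.
- A semialgebraic family of nonempty sets has a semialgebraic selection.
- A semialgebraic map is $C^2$ outside a semialgebraic set of lower dimension.
- The frontier $\bar S\setminus S$ of a nonempty semialgebraic set $S$ has lower dimension than $S$.

*Step 1: Generic limits.* Let $F$ be a semialgebraic map on $\mathbb R^k\times(0,1)$. We show that, for almost every $\boldsymbol\xi$, it is $C^2$ on an open half-ball centered at $(\boldsymbol\xi,0)$ and, if bounded, has a limit at that point.

The set where $F$ is not $C^2$ has dimension at most $k$. Its closure therefore meets $\mathbb R^k\times\{0\}$ in dimension less than $k$, which proves the first assertion. The frontier of the graph has dimension at most $k$, so for almost every $\boldsymbol\xi$ the set of cluster values at $(\boldsymbol\xi,0)$ is finite. For bounded $F$ that is continuous on a half-ball, this set is also a nested intersection of nonempty compact connected sets. It is thus a single point.

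*Step 2: Selecting a nearly optimal tree.* A tree of depth at most $s$ consists of one of finitely many shapes and a vector of constants. As the tree, $\mathbf G$, and $\sigma$ vary, the decision regions in $(\mathbf y,\mathbf z)$ form a semialgebraic family. By the VC theorem [14], there are finite samples from the two laws of $(\mathbf y,\mathbf z)$ on which every empirical error is within $\delta/3$ of the true error.

The empirical error is semialgebraic and takes finitely many values. We can therefore select a minimizing tree as a semialgebraic function of $(\mathbf G,\sigma)$. Its error is within $2\delta/3$ of the best. It remains to find $\mathbf G_0$ at which its error has a limit of at least $e_r$ as $\sigma\to0$.

Set the constants of unselected shapes to zero. For each branching node $\nu$ of each shape, define three semialgebraic maps:

- $\boldsymbol\theta_\nu(\mathbf G,\sigma)$ lists the at most $s$ constants on the path to $\nu$.
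- $\boldsymbol\Pi_\nu(\mathbf G,\sigma)$ is the orthogonal projector onto the kernel of $\partial\boldsymbol\theta_\nu/\partial\mathbf G$, and is zero where that derivative does not exist.
- $\chi_\nu(\mathbf G,\mathbf y,\mathbf z,\sigma)$ is the sign tested at $\nu$, defined for every input by executing the operations on that path.

By Step 1 and Fubini's theorem, almost every $\mathbf G_0$ has the following properties. Near $(\mathbf G_0,0)$, the selected shape is constant, and $\boldsymbol\theta_\nu$ and $\boldsymbol\Pi_\nu$ are $C^2$. Each $\boldsymbol\Pi_\nu$ tends to the projector onto a subspace $K_\nu$ of codimension at most $s$. For almost every $(\mathbf y,\mathbf z)$, each $\chi_\nu$ has a limit $\bar\chi_\nu(\mathbf y,\mathbf z)$ at $(\mathbf G_0,\mathbf y,\mathbf z,0)$.

Fix such a $\mathbf G_0$. The subspaces $K_\nu$ decrease along every path, because the kernels do.

*Step 3: Invariance.* Let $\mathbf H\in K_\nu$. For small $\sigma$, solve $\dot{\mathbf G}=\boldsymbol\Pi_\nu(\mathbf G,\sigma)\mathbf H$ from $\mathbf G_0$ for time $\sigma$. The constants $\boldsymbol\theta_\nu$ do not change along the solution, which ends at $\mathbf G_\sigma=\mathbf G_0+\sigma(\mathbf H+o(1))$. Equal constants and equal inputs give equal signs, so

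$$
\chi_\nu(\mathbf G_\sigma,\mathbf y,\mathbf z,\sigma)=\chi_\nu\bigl(\mathbf G_0,\mathbf y,\mathbf z+(\mathbf G_\sigma-\mathbf G_0)\mathbf y/\sigma,\sigma\bigr).
$$

Letting $\sigma\to0$ gives $\bar\chi_\nu(\mathbf y,\mathbf z)=\bar\chi_\nu(\mathbf y,\mathbf z+\mathbf H\mathbf y)$ almost everywhere. Apply this to a countable dense subset of $K_\nu$, and use the continuity of translations in $L^1_{\rm loc}$. For almost every $\mathbf y$, the function $\bar\chi_\nu(\mathbf y,\cdot)$ then agrees almost everywhere with a function of the projection of $\mathbf z$ onto

$$W_\nu(\mathbf y)=\{\mathbf H\mathbf y:\mathbf H\in K_\nu\}^\perp.$$

The dimension of $W_\nu(\mathbf y)$ takes one value $r_\nu$ outside a proper algebraic set. Choose a basis $\mathbf y_1,\dots,\mathbf y_p$ outside that set. The matrices $\boldsymbol\xi\mathbf y_i^T$ with $\boldsymbol\xi\in W_\nu(\mathbf y_i)$ span a subspace of $K_\nu^\perp$ of dimension $pr_\nu$. Hence $r_\nu\le r$.

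*Step 4: The limiting tree.* Fix a generic $\mathbf y$. The spaces $W_\nu(\mathbf y)$ increase along each path. The tree with tests $\bar\chi_\nu$ can therefore be executed by reading $\mathbf z$ along at most $r$ orthonormal directions, each chosen from the earlier readings.

Under both hypotheses $\mathbf z$ is isotropic, so these readings have the law of $r$ fixed coordinates. Since $\mathbf y$ has the same law under both hypotheses, the limiting tree has error at least $e_r$. By dominated convergence, this error is the limit of the errors of the selected trees. ■

## Appendix C: Proofs of Lemma 2 and Theorem 2

*Proof of Lemma 2:* By the singular value decomposition, assume $\mathbf B=\operatorname{diag}(\sigma_l)$. Let $P$ be the law of one pair $(\mathbf f,\mathbf g)$. Under a second law $\tilde P$, let the coordinate pairs $(f_l,g_l)$ be independent and centered Gaussian, with both variances equal to $v_l=\sqrt{1+\tau^2\sigma_l^2}$ and covariance $\tau\sigma_l$.

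Each of these covariance matrices has determinant one. The relative entropy is therefore

$$D(\tilde P\|P)=\sum_l(v_l-1)\le\tau^2/2.$$

The two marginal relative entropies are equal and sum to at most $D(\tilde P\|P)$. Each is thus at most $\tau^2/4$.

Let $L=d\tilde P/dP$, and let $L_1,L_2$ be the marginal density ratios. Under $\tilde P$, the variance of $\ln L$ is $\sum_l[(v_l-1)^2+\tau^2\sigma_l^2]\le2\tau^2$. Those of $\ln L_1$ and $\ln L_2$ are at most $\tau^2/2$.

The variable $Z=\mathbf f^T\mathbf B\mathbf g$ has mean $\tau$ and variance $\sum_l\sigma_l^2(1+2\tau^2\sigma_l^2)\le3\tau^2$. Cantelli's inequality gives $\tilde P\{Z\ge(1-\eta)\tau\}\ge\eta^2/4$. Put $\omega=5\tau/\eta$. By Chebyshev's inequality, the event

$$
F=\{Z\ge(1-\eta)\tau,\ \ L\le e^{\tau^2/2+\omega},\ \ L_1,L_2\le e^{\tau^2/4+\omega}\}
$$

has $\tilde P(F)\ge\eta^2/4-3\eta^2/25\ge\eta^2/8$.

Under the original law, let $X=\sum_{i,j}(L1_F)(\mathbf f_i,\mathbf g_j)$. Then $\mathrm EX\ge k^2\eta^2/8$. Sorting pairs of terms by the number of shared indices gives

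$$
\mathrm EX^2\le k^4+2k^3e^{\tau^2/4+\omega}+k^2e^{\tau^2/2+\omega}\le4k^4e^\omega\max\{1,e^{\tau^2/2}/k^2\}.
$$

The inequality $\Pr\{X>0\}\ge(\mathrm EX)^2/\mathrm EX^2$ proves (6). ■

*Proof of Theorem 2:* Fix $0<\eta<c/4$ and run Algorithm 1. We charge $O(\log N)$ operations for building each constant. Step 1 costs $O(Nb\log N)=o(s)$, and $n=(1+o(1))N^2/2$. A removal in Step 2 costs $O(\log N)$ and multiplies $W$ by at most $e^{-b/n}$.

When Step 3 is reached, every block has squared norm at most $b\bar w$, where $\bar w=Wb^2/n$ is the average. At least a fraction $\eta/b$ of the blocks therefore have squared norm at least $(1-\eta)\bar w$. There are $N^{2-o(1)}$ such blocks.

We have $k^2e^{-\tau^2/2}\ge s/N^2$ and $\tau=O(\sqrt{\log N})$. By Lemma 2, each such block admits the required pair with probability at least $sN^{-2-o(1)}$. The norm condition fails with probability at most $2ke^{-\Omega(\eta^2b)}$, which decays faster than every power of $N$. The expected number of successful blocks, counted only when the norm condition holds, is thus at least $sN^{-o(1)}\ge2m$. Hence Step 3 succeeds with positive probability.

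In Step 4, each subtraction reduces $W$ by at least

$$
2\gamma h-\gamma^2(1+\eta)^2b^2=\frac{(1-\eta)^3}{(1+\eta)^2}\,\frac{\tau^2W}{n}.
$$

All the forms $\mathbf f_i^T\mathbf u_I$ and $\mathbf g_j^T\mathbf u_J$, including their constants, cost $O(kN)$ operations. For each $(i,I)$, sum the selected forms $\mathbf g_j^T\mathbf u_J$. This takes at most $m$ additions in total. Multiplying the sums by $\mathbf f_i^T\mathbf u_I$, adding the products, and scaling by $2\gamma$ costs $O(kN)$ more. Since $kN=o(m)$, the step costs at most $(1+o(1))m$.

Now $2(1-4\eta)\ln s\le\tau^2\le4\ln N$. A step of either kind that is charged $\ell$ operations therefore multiplies $W$ by at most $\exp[-(1-O(\eta))\,2\ell\ln s/n]$. Each step costs $o(s)$, so all but $o(s)$ of the budget is used, unless $W$ reaches zero. Initially $2W\le1$. The final squared error thus satisfies

$$
2W\le\exp\bigl[-(1-O(\eta))\,4s\ln s/N^2\bigr]\le1-(1-O(\eta))\,q(s).
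$$

All constants are polynomially bounded. Rounding them to $O(\log N)$ binary places changes $\hat{\mathbf A}$ by at most $N^{-2}=o(q(s))$. Deleting the padding does not increase the error. Letting $\eta\to0$ sufficiently slowly proves (8). ■

## Appendix D: Proof of Theorem 3

By passing to subsequences, assume that $v$ has a positive finite limit or tends to infinity. Write $q=q(s)$.

*Part i).* Apply Theorem 2 with budget $(1-o(1))s$. The cosine of the angle between the approximation and $\mathbf C$ is at least $\sqrt{q'}$, for some $q'=(1-o(1))q\le q$. After rescaling,

$$\|\hat{\mathbf C}\|^2=2q'd^2\le\langle\hat{\mathbf C},\mathbf C\rangle.$$

Put $\omega=\max\{\|\mathbf C\|_{\rm op}^{1/2},N^{-c/4}\}$, and delete the eigenvalues of $\hat{\mathbf C}$ that exceed $\omega$ in modulus. There are at most $2qN^{1-c/2}$ of them, and each costs $O(N\log N)$ operations to subtract. Since $q\le4s\ln s/N^2$, the total is $o(s)$. The inner product with $\mathbf C$ changes by at most $\|\mathbf C\|_{\rm op}\|\hat{\mathbf C}\|^2/\omega=o(v^2)$.

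Let $U=\boldsymbol\mu^T\mathbf u+(\mathbf u^T\hat{\mathbf C}\mathbf u-\operatorname{tr}\hat{\mathbf C})/2$. Its mean is zero under $\mathcal H_0$ and at least $(1-o(1))v^2$ under $\mathcal H_1$. Under both, its centered version obeys (3) with $V\le(1+o(1))v^2$. Rounding the constants to $O(\log N)$ places changes these estimates only by $o(1)$.

Use the threshold $\alpha'v^2$, where $\alpha<\alpha'<1-\beta$. Then (10) follows from asymptotic normality if $v$ is bounded, and from the Chernoff bound if $v\to\infty$.

*Parts ii) and iii).* Let $\mathbb S$ be the unit sphere in the space of traceless symmetric matrices, which has dimension $n=N(N+1)/2-1$. Give $\mathbb S$ its uniform probability measure. By the standard bound on the norm of a Gaussian orthogonal matrix ensemble, the set

$$\mathcal T=\{\mathbf E\in\mathbb S:\|\mathbf E\|_{\rm op}\le3/\sqrt N\}$$

has measure tending to one. Let $B$ be any sequence of the form $(1+o(1))s\ln s$.

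*Claim:* For large $N$, no single test meets (10) for $\mathbf C=\sqrt2d\,\mathbf E$ on a set $\mathcal A\subset\mathcal T$ of measure at least $e^{-B}$.

Suppose that one does, and let $\mathcal D$ be the region where it decides $\mathcal H_1$. Define $\theta\in(0,\pi/2)$ by $\cos^{n-1}\theta=e^{-B}$. Then $\sin^2\theta=(1+o(1))q$.

*Step 1: Many correlated laws rarely trigger the test.* Let

$$P_{\mathbf E}=\mathcal N(\mathbf 0,\mathbf I+\sqrt2d\cos\theta\,\mathbf E),$$

and let $\bar P$ be its average over $\mathcal T$. Both $\bar P$ and $\mathcal N(\mathbf 0,\mathbf I)$ are rotation invariant, so it suffices to compare the laws of $\|\mathbf u\|^2$.

Fix a constant $K$. Let $r=N+z\sqrt{2N}$ with $|z|\le Kv=o(\sqrt N)$, and put $t=z/\sqrt{2N}$. The covariance of $P_{\mathbf E}$ has trace $N$ and eigenvalues $1+o(1)$. Hence

$$\ln\mathrm E\,e^{t\|\mathbf u\|^2}=tN+(1+o(1))t^2N.$$

After exponential tilting by $t$, the variable $\|\mathbf u\|^2$ is a sum of $N$ independent $\chi^2_1$ variables with weights $1+o(1)$. Fourier inversion bounds its density by

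$$\frac1{2\pi}\int\bigl(1+(4-o(1))\xi^2\bigr)^{-N/4}d\xi=\frac{1+o(1)}{\sqrt{4\pi N}}.$$

The untilted density at $r$ is therefore at most $(4\pi N)^{-1/2}e^{-z^2/2+o(v^2)}$. By Stirling's formula, this is the $\chi^2_N$ density times $e^{o(v^2)}$. A Chernoff bound for $|z|>Kv$ now gives

$$
\bar P(\mathcal D)\le e^{o(v^2)}Q(\alpha v)+2e^{-K^2v^2/3}.\tag{12}
$$

Choose $\alpha'<\alpha$ with $\alpha'+\beta>1$, taking $\alpha'>0$ if $\alpha>0$. For large $K$ and $N$, the right side of (12) is at most $(1-\zeta)Q(\alpha'v)$ for a constant $\zeta>0$. By Markov's inequality, the set

$$\mathcal B=\{\mathbf E\in\mathcal T:P_{\mathbf E}(\mathcal D)\le Q(\alpha'v)\}$$

has measure at least $\zeta/2$.

*Step 2: Isoperimetry.* A cap of angular radius $\pi/2-\theta$ has measure at most $\cos^{n-1}\theta=e^{-B}$. Among sets of a given measure, caps have the smallest neighborhoods [13]. Thus the $\theta$-neighborhood of $\mathcal A$ has measure at least $1/2$, and its $(\theta+N^{-1/2})$-neighborhood has measure tending to one. The latter meets $\mathcal B$. We obtain $\mathbf E\in\mathcal A$ and $\mathbf E'\in\mathcal B$ with

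$$\|\mathbf E-\cos\theta\,\mathbf E'\|\le\sin\theta+N^{-1/2}.$$

The laws $P_{\mathbf E'}$ and $\mathcal N(\boldsymbol\mu,\mathbf I+\sqrt2d\,\mathbf E)$ then have separation $w\le(1+o(1))v$. Yet $\mathcal D$ distinguishes them with errors at most $Q(\alpha'v)$ and $Q(\beta v)$.

If $v$ is bounded, asymptotic normality and the Neyman–Pearson lemma force $(\alpha'+\beta)v\le w+o(1)$, which is a contradiction. The signs of $\alpha$ and $\beta$ play no role in this case.

If $v\to\infty$, put $t=\alpha'/(\alpha'+\beta)$. Consider the Gaussian law whose mean and covariance lie a fraction $t$ of the way from the first law to the second. It gives probability at least $1/2$ to $\mathcal D$ or to its complement. By (4), Chebyshev's inequality, and a change of measure, one of two bounds holds. Either the first error is at least $e^{-(t^2+o(1))v^2/2}$, or the second is at least $e^{-((1-t)^2+o(1))v^2/2}$. Both are impossible, since $t<\alpha'$ and $1-t<\beta$. This proves the claim.

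*Step 3: Counting finite programs.* Delete instructions that do not feed the output. With $j\le s$ arbitrarily labeled instructions, there are at most $j(|\Omega|(2s)^2)^j$ descriptions. Arguments are ordered, so every instruction is identified by a path from the output. The $j!$ labelings of a program therefore give distinct descriptions.

It follows that there are at most $e^{s\ln s+O(s)}$ tests. Choose $B$ to exceed this exponent by $s$. By the claim and a union bound, the set of $\mathbf E\in\mathcal T$ for which some program meets (10) has measure at most $e^{-s}$. This proves both parts for finite programs.

*Step 4: Polynomial programs.* Precompute all instructions that involve only constants. Suppose that $t$ of the remaining instructions carry a constant. Each has only one other argument, so the count in Step 3 gives at most $e^{(s-t)\ln s+O(s)}$ wirings.

For a fixed wiring and input, induction shows that the output has degree at most $D$ in each constant. Its total degree in the constants is thus at most $sD$. By Warren's bound [14], $M\ge t\ge1$ polynomials of this degree in $t$ variables produce at most $2(2esDM/t)^t$ patterns of positivity. On $M\ge s$ inputs, all polynomial programs together therefore produce at most

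$$e^{s\ln s+O(s)}(2eDM/s)^s$$

decision patterns. For $M$ of order $s\ln^2s$, this is $e^{(1+o(1))s\ln s}$.

Draw $M=\lceil s\ln^2s\rceil$ inputs under $\mathcal H_0$. The logarithm of the pattern count is $o(M)$. The VC theorem [14], applied to symmetric differences, shows that for some such sample any two programs that agree on it disagree with probability $o(1)$ under $\mathcal H_0$. Keep one program for each pattern.

For bounded $a$ and $d$, the likelihood ratios of the alternatives indexed by $\mathcal T$ have uniformly bounded second moments under $\mathcal H_0$, by (3). The disagreement probability is then $o(1)$ under these alternatives as well. A slight decrease of $\alpha$ and $\beta$ absorbs this error, and the union bound of Step 3 applies to the retained programs. ■
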